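# Limit Laws for Optimal Bernoulli Designs with an Imperfect Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Morrison and Owen (2024) study the design that splits $n$ units into two equal clusters whose totals of an oracle $g$ are as close as possible, and then treats one cluster at random. We find the limiting distribution of the IPW estimator when this design is computed from a fixed proxy $h$, for IID units with finite variances. If the proxy has a density with finite entropy, the limit is normal with the variance of linear regression adjustment on $h$. The balance condition behind their central limit theorem then holds only when $g$ is affine in $h$, even if the design need only be optimal up to a bounded factor. The entropy condition is sharp, since under any weaker moment condition on the log density the estimator can fail to be root-$n$ consistent. If the proxy also has atoms on a lattice and ties are broken uniformly, the limit is again normal, but the regression line is fitted to the atoms first. A proxy that is uniformly close to $g$ and ranks the units perfectly can then make the design arbitrarily worse than complete randomization. Finally, for scalar proxies with a density bounded above and below on an interval, we prove a central limit theorem for the shift-invariant hybrid design with $n^\alpha$ groups. When $g$ is a smooth nonaffine function of such a proxy, the hybrid asymptotically beats matched pairs for $\alpha>1/2$ and loses for $\alpha<1/2$.

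## 1 Introduction

Suppose that we observe covariates $X_i$ for $n$ units and must treat each unit with probability $1/2$. The design affects the variance of the inverse propensity weighting (IPW) estimator only through how well it balances the oracle $g(X_i)=\mathbb E[Y_i(1)+Y_i(0)\mid X_i]$. Bai (2022) showed that the best stratified design pairs units by $g$. Cytrynbaum (2023) and Morrison and Owen (2024) showed that the best design of all solves a number partitioning problem and uses one coin flip.

In practice the partition is computed from a proxy $h$. Morrison and Owen prove a central limit theorem for the equal-size version of the design. They assume that the partition chosen for $h$ also balances $g$ to within $o_p(\sqrt n)$, and they verify this when $h=g$. We ask how far the theorem extends to other proxies. This requires knowing what the exact solution of a partitioning problem does to variables that it was not asked to balance.

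Our main result answers that question for IID units with finite variances. The proxy may have a density of finite entropy, or a mixture of such a density with atoms on a lattice. In either case the design acts as an adjustment for a single affine function of the proxy, so the balance assumption fails unless $g$ is itself affine in $h$. Without atoms, the affine function is the least squares fit. With atoms and uniform tie-breaking, it is fitted to the atoms first, however little mass they carry. For example, if the proxy is past spending and some customers spent nothing, the line is forced through the mean of $g$ among those customers.

We also show that the entropy condition is sharp, and we give a consistent variance estimator. For scalar proxies with a density bounded above and below, we then analyze the shift-invariant hybrid design of Morrison and Owen. The value $\alpha=1/2$ used in their simulations is the critical one for improving on matched pairs under smooth misspecification.

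The closest limit theorems concern rerandomization. Li, Ding and Rubin (2018) treat a fixed acceptance probability. Wang and Li (2022) obtain the variance of linear adjustment when that probability vanishes more slowly than a normal approximation error. This does not reach the optimal design, which for a continuous proxy accepts two out of $\binom n{n/2}$ assignments. Schultzberg and Johansson (2020) argue for the same variance under optimal allocation by shrinking the threshold in the fixed-threshold limit. Our results establish that conclusion for densities of finite entropy and show that it is false in general.

Kallus (2018, 2021) and Johansson, Rubin and Schultzberg (2021) discuss the variance and worst-case behavior of optimal allocations. Harshaw et al. (2024) prove asymptotic normality for a design that retains substantial randomness, and Cytrynbaum (2026) bounds the excess variance of designs over classes of outcome models. We know of no published proof of a limit law for the estimator under the exact optimum for a continuous proxy, without a balance assumption on the outcomes.

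Our proof builds on work on random number partitioning. The smallest partition differences are known to have Poisson limits (Borgs, Chayes and Pittel, 2001; Bovier and Kurkova, 2007; Borgs et al., 2009). We use the factorial moment method of those papers and extend it to track outcomes, unbounded densities and atoms. The second moment argument in Section 4 follows Karmarkar et al. (1986).

Section 2 gives notation and assumptions. Section 3 presents the limit law and its consequences, and Section 4 treats hybrid designs. Proofs are in Appendix A.

## 2 Setup

The tuples $(X_i,Y_i(1),Y_i(0))$ are IID, and $n\to\infty$ through even values. The proxy is $H_i=h(X_i)\in\mathbb R^d$, where $h$ and $d$ do not depend on $n$. Morrison and Owen take $d=1$. We drop the index $i$ for a generic unit.

Code treatment as $z_i=1$ and control as $z_i=-1$, and write $Y_i$ for the observed outcome. Put $W_i=Y_i(1)+Y_i(0)$ and $\Delta_i=Y_i(1)-Y_i(0)$. The IPW estimator of $\tau=\mathbb E[\Delta]$ is
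$$
\hat\tau_n=\frac2n\sum_{i=1}^n z_iY_i=\frac1n\sum_{i=1}^n\Delta_i+\frac1n\sum_{i=1}^n z_iW_i. \tag{1}
$$
Call $z\in\{-1,1\}^n$ *balanced* if $\sum_i z_i=0$, and let $D(z)=\sum_i z_iH_i$.

**Definition 1.** The *optimal design* draws $z$ uniformly from the balanced vectors that minimize $D(z)^\top\Omega_nD(z)$. Here $\Omega_n$ is a function of $H_1,\dots,H_n$ that converges almost surely to a fixed positive definite matrix.

For $d=1$ this is the optimal shift-invariant Bernoulli design of Morrison and Owen, with ties broken at random. Taking $\Omega_n$ to be the inverse sample covariance gives the allocation of least Mahalanobis distance.

Their Theorem 4 gives $\sqrt n(\hat\tau_n-\tau)\overset d\to N(0,\nu^2)$, where
$$
\nu^2=\operatorname{Var}(\Delta)+\mathbb E[\operatorname{Var}(W\mid X)].
$$
Its key hypothesis, their Assumption 1(d), is
$$
\frac1{\sqrt n}\sum_{i=1}^n z_i\,g(X_i)\overset p\to0. \tag{2}
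$$
This is a fast-balancing condition in the sense of Bai et al. (2023). We assume nothing about the accuracy of the proxy and instead restrict its distribution.

**Assumption 1.**

(a) $H$, $Y(1)$ and $Y(0)$ have finite second moments.

(b) The set $\mathcal A$ of atoms of $H$ satisfies $\mathbb P(H\in\mathcal A)<1$. Given $H\notin\mathcal A$, the proxy has a density $f$ with $\int f\log^+f<\infty$.

(c) The vectors $(1,a)$ for $a\in\mathcal A$ generate a discrete subgroup $\Lambda$ of $\mathbb R^{d+1}$.

Given (a), the integral condition says that $f$ has finite differential entropy. Condition (c) holds if there are no atoms, if there are at most two, or if all atoms have integer coordinates.

**Definition 2.** Among the affine functions $\ell$ that minimize $\mathbb E[(g(X)-\ell(H))^2;\,H\in\mathcal A]$, the *atom-first fit* is the unique one that minimizes $\mathbb E[(g(X)-\ell(H))^2]$. From now on $\ell$ denotes this fit, and
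$$
\omega^2=\mathbb E[(g(X)-\ell(H))^2].
$$

Without atoms, $\ell$ is the ordinary least squares fit. For a scalar proxy with two or more atoms, $\ell$ does not depend on the continuous part of the population at all.

## 3 Asymptotic behavior

### 3.1 The limiting distribution

**Theorem 1.** *Under Assumption 1 and the optimal design,*
$$
\sqrt n(\hat\tau_n-\tau)\overset d\to N(0,\nu^2+\omega^2).
$$

For comparison, complete randomization has limiting variance $\nu^2+\operatorname{Var}(g(X))$. Without atoms, the limiting variance of the optimal design is never larger than this. In all cases $\omega^2\ge\mathbb E[\operatorname{Var}(g(X)\mid H)]$, with equality exactly when $\mathbb E[g(X)\mid H]$ is affine.

The role of atoms has a simple explanation. Among the attainable values of $D(z)$ near zero, the smallest is determined by far-out digits of the data, and each distinct value has about the same chance of winning. Without atoms, distinct partitions give distinct values, so the winner resembles a random well-balanced partition. With atoms, exponentially many partitions share one value, and together they get only one chance. An unusual imbalance among the atoms is therefore no less likely than a typical one, and the atoms absorb the imbalance of the other units.

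The theorem leads to valid confidence intervals. Let $\hat\ell$ be the sample version of Definition 2 with response $2Y_i$. Its first stage uses the units whose proxy value occurs more than once.

**Proposition 1.** *Under the conditions of Theorem 1,*
$$
\frac1n\sum_{i=1}^n\bigl(2Y_i-\hat\ell(H_i)\bigr)^2-\hat\tau_n^2\overset p\to\nu^2+\omega^2.
$$

### 3.2 Dependence on oracle knowledge

We can now say exactly when (2) holds. Without atoms, giving up a constant factor in the objective does not help.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) The optimal design satisfies (2) if and only if $g(X)$ is almost surely an affine function of $H$.*

*(b) Suppose that $H$ has no atoms and that $g(X)$ is not such a function. Let $z'$ be any balanced assignment, possibly chosen with knowledge of $g$, such that $|D(z')|/\min_z|D(z)|=O_p(1)$. The minimum is over balanced $z$. Then*
$$
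\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\mathbb P\Bigl(\Bigl|\sum_i z_i'\,g(X_i)\Bigr|\le\epsilon\sqrt n\Bigr)=0.
$$

With atoms, the resulting loss can be arbitrarily large even for a very accurate proxy.

**Proposition 2.** *Fix $\epsilon,\delta\in(0,1)$. Let $H=X$ be uniform on $[0,1]$ with probability $1/2$, and equal to $0$ or $\delta$ with probability $1/4$ each. Let*
$$
g(x)=x+\epsilon\min(x/\delta,1),\qquad Y(1)=Y(0)=g(X)/2+e,
$$
*where $e\sim N(0,1)$ is independent of $X$. The normal limit of $\sqrt n(\hat\tau_n-\tau)$ has variance $4$ under matched pairs formed from $H$, at most $5$ under complete randomization, and*
$$
4+\frac{\epsilon^2(1-\delta)^3}{6\delta^2}
$$
*under the optimal design. Under the optimal design, the variance estimator in Theorem 5 of Morrison and Owen converges in probability to $4$.*

Here the proxy is everywhere within $\epsilon$ of the oracle and orders the units correctly. Yet as $\delta\to0$ with $\epsilon$ fixed, the limiting variance diverges, and the limiting coverage of their confidence interval tends to zero. This does not contradict their theorem, because (2) fails.

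### 3.3 Sharpness of the entropy condition

One might expect Theorem 1 to hold for every density. In fact no weaker moment of $\log^+f$ suffices.

**Theorem 3.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Psi(t)/t\to0$ as $t\to\infty$. There are a scalar proxy with a density $f$ on $[0,1]$ satisfying $\int f\,\Psi(\log^+f)<\infty$, and outcomes with finite variance, for which $\sqrt n(\hat\tau_n-\tau)$ is not bounded in probability under the optimal design.*

The optimal partition depends on roughly $n$ binary digits of each proxy value. A spike in the density that is much narrower than $2^{-n}$ therefore acts as an atom. Finite entropy ensures that a sample of size $n$ is unlikely to meet such a spike.

## 4 Hybrid designs

In this section $d=1$. Theorem 3 of Morrison and Owen shows that errors of size $\epsilon$ in the proxy can add order $n^2\epsilon^2$ to $(\sum_i z_ig(X_i))^2$. Those errors are chosen after the partition is known. For a bounded density on an interval and errors given by a fixed function of the proxy, the next result reduces their expected contribution to order $n\epsilon^2$.

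**Proposition 3.** *Let $k$ be even, let $u_1,\dots,u_k$ be IID on $[0,1]$ with density at most $K$, and let $z$ be the optimal design for these values. There are constants $C,c>0$, depending only on $K$, with the following properties.*

*(a) For every $\psi$ with $\mathbb E[\psi(u_1)^2]<\infty$,*
$$
\mathbb E\Bigl(\sum_i z_i\psi(u_i)\Bigr)^2\le Ck\operatorname{Var}(\psi(u_1)).
$$

*(b) If $k\ge C$, then with probability at least $1/2$ we have both $|\sum_i z_iu_i|\le2^{-k/2}$ and $|\sum_i z_iu_i^2|\ge c\sqrt k$.*

The *shift-invariant hybrid design* of Morrison and Owen sorts the units by $H$ and cuts them into $\lfloor n^\alpha\rfloor$ consecutive groups, with even sizes that differ by at most two. It then runs the optimal design in each group with an independent coin. We compare designs by their excess variance
$$
\mathcal E=\operatorname{Var}(\hat\tau_n)-\frac{\nu^2}n=\frac1{n^2}\,\mathbb E\Bigl(\sum_i z_ig(X_i)\Bigr)^2.
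$$

**Theorem 4.** *Suppose that the outcomes have finite variances and that $H$ has a density on a compact interval, bounded above and away from zero. Fix $0<\alpha<1$.*

*(a) Under the shift-invariant hybrid design,*
$$
\sqrt n(\hat\tau_n-\tau)\overset d\to N\bigl(0,\ \nu^2+\mathbb E[\operatorname{Var}(g(X)\mid H)]\bigr).
$$

*(b) Suppose also that $g(X)=\phi(H)$, where $\phi$ is twice continuously differentiable on the interval and not affine. Let $\mathcal E_{\rm pairs}$ refer to matched pairs formed by sorting $H$. There are constants $C,c>0$ such that, for large $n$,*
$$
c\,n^{2-4\alpha}\le\frac{\mathcal E_{\rm hybrid}}{\mathcal E_{\rm pairs}}\le C\,n^{2-4\alpha}+o(1).
$$

By (a), the hybrid attains $\nu^2$ whenever $g(X)$ is a function of $H$, with no smoothness required. Part (b) is a finer comparison. With an exact oracle, every hybrid is at least as good as matched pairs. Once the oracle is curved as a function of the proxy, every hybrid with $\alpha<1/2$ has a polynomially larger excess variance than matched pairs.

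## References

Bai, Y. (2022). Optimality of matched-pair designs in randomized controlled trials. *American Economic Review* 112, 3911–3940.

Bai, Y., Liu, J., Shaikh, A. M. and Tabord-Meehan, M. (2023). On the efficiency of highly stratified experiments. arXiv:2307.15181.

Borgs, C., Chayes, J., Mertens, S. and Nair, C. (2009). Proof of the local REM conjecture for number partitioning I: Constant energy scales. *Random Structures & Algorithms* 34, 217–240.

Borgs, C., Chayes, J. and Pittel, B. (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures & Algorithms* 19, 247–288.

Bovier, A. and Kurkova, I. (2007). Poisson convergence in the restricted $k$-partitioning problem. *Random Structures & Algorithms* 30, 505–531.

Cytrynbaum, M. (2023). Optimal stratification of survey experiments. arXiv:2111.08157.

Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

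Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association* 119, 2934–2946.

Johansson, P., Rubin, D. B. and Schultzberg, M. (2021). On optimal rerandomization designs. *Journal of the Royal Statistical Society B* 83, 395–403.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B* 80, 85–112.

Kallus, N. (2021). On the optimality of randomization in experimental design: How to randomize for minimax variance and design-based inference. *Journal of the Royal Statistical Society B* 83, 404–409.

Karmarkar, N., Karp, R. M., Lueker, G. S. and Odlyzko, A. M. (1986). Probabilistic analysis of optimum partitioning. *Journal of Applied Probability* 23, 626–645.

Li, X., Ding, P. and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment–control experiments. *Proceedings of the National Academy of Sciences* 115, 9157–9162.

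Morrison, T. and Owen, A. B. (2024). Optimal correlation for Bernoulli trials with covariates. arXiv:2412.03827.

Rudin, W. (1991). *Functional Analysis*, 2nd edition. McGraw-Hill.

Schultzberg, M. and Johansson, P. (2020). Asymptotic inference for optimal rerandomization designs. *Open Statistics* 1, 49–58.

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Annals of Statistics* 50, 3439–3465.

## A Proofs

Write $\tilde H_i=(1,H_i)$. Positive constants $c$ and $C$ may change from line to line. We begin with two lemmas, one for the continuous units and one for the atoms.

For the first, let $(H_i,R_i,\Delta_i)$, $i\le m$, be IID from a fixed law with finite second moments. Suppose that $H_i$ has a density $f$ with $\int f\log^+f<\infty$. Let $(U,T)$ be a centered normal vector with the same matrix of second moments as $(\tilde H_1,R_1)$, and let $\gamma$ be the density of $U=(U_0,U')$.

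Fix $M$. Let $\mathcal V_m$ be a nonempty set of *targets* $v=(v_0,v')\in\mathbb Z\times\mathbb R^d$, with $v_0\equiv m\pmod 2$, $|v|\le M\sqrt m$, and pairwise distances at least $1/M$. Define $\eta$ by
$$
\eta^{-d}=2^m\,m^{-(d+1)/2}\sum_{v\in\mathcal V_m}\gamma(v/\sqrt m). \tag{3}
$$
A *candidate* is a pair $(z,v)\in\{-1,1\}^m\times\mathcal V_m$ with $z_1=1$ and $\sum_i z_i=v_0$. Its *position* is $(\sum_i z_iH_i-v')/\eta$ and its *mark* is $m^{-1/2}\sum_i z_iR_i$.

**Lemma 1.** *Suppose that the distribution giving mass proportional to $\gamma(v/\sqrt m)$ to each $v/\sqrt m$, $v\in\mathcal V_m$, converges weakly to $\pi$. Put $Q=\int\operatorname{Law}(T\mid U=u)\,\pi(du)$. For every ball $B$, the process of positions and marks in $B\times\mathbb R$ converges in distribution to a Poisson process with intensity $dx\otimes Q$. The convergence is joint with that of $S=m^{-1/2}\sum_i(\Delta_i-\mathbb E\Delta_1)$, and the two limits are independent.*

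*Proof.* **Truncation.** By integrability, $t\,\mathbb P(\log f(H)>t)\to0$ and $m\,\mathbb P(|H|>\sqrt m)\to0$. Hence there is $\varepsilon=\varepsilon_m\to0$, with $\varepsilon\ge m^{-1/2}$, such that the event
$$
\{f(H)\le e^{\varepsilon m},\ |H|\le\sqrt m\}
$$
has probability $1-o(1/m)$. Condition every unit on this event. This changes the law of the sample by $o(1)$ in total variation, and the density of $H$ is now at most $2e^{\varepsilon m}$.

Let $\varphi_m(\xi,s,t)$ be the characteristic function of $(H,R/\sqrt m,\Delta/\sqrt m)$ under the new law. For $s$ and $t$ in a bounded set,
$$
|\varphi_m(\xi,s,t)|\le e^{-c\min(|\xi|^2,1)+C/m},\qquad\int|\varphi_m(\xi,s,t)|^2\,d\xi\le Ce^{\varepsilon m}. \tag{4}
$$
The second bound follows from Plancherel's theorem. For the first, let $H^*$ be an independent copy of $H$ under the original law. Nonsingularity of the covariance and the Riemann–Lebesgue lemma give
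$$
\mathbb E[1-\cos(\xi\cdot(H-H^*))]\ge c\min(|\xi|^2,1).
$$
Now apply $1-\cos(a+b)\ge(1-\cos a)/2-b^2/2$ to the symmetrized variables, and note that truncation changes a characteristic function by $o(1/m)$.

**Exceptional tuples.** Call a tuple of candidates with sign vectors $z^1,\dots,z^r$ *generic* if
$$
\Bigl|\frac1m\sum_{i=1}^m\prod_{j\in I}z_i^j\Bigr|\le\varepsilon^{1/4}\quad\text{for every nonempty }I\subseteq\{1,\dots,r\}.
$$
Subtuples of a generic tuple are generic. In a generic tuple, each pattern in $\{-1,1\}^r$ occurs at $(2^{-r}+o(1))m$ units. By Hoeffding's inequality, at most $C2^{rm}e^{-\sqrt\varepsilon\,m/2}$ tuples of sign vectors are not generic.

Call a candidate *low* if its position lies in $B$. We have $\eta^d\le m^{O(1)}2^{-m}$ and the targets are separated, so distinct low candidates have distinct sign vectors for large $m$. Call an ordered tuple of distinct low candidates *critical* if it is not generic but becomes generic when its last member is removed.

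The sign vectors of a critical $r$-tuple are linearly independent. Indeed, the first $r-1$ display every pattern, so they are independent. If $z^r=\sum_{j<r}a_jz^j$, then $(\sum_j a_j\sigma_j)^2=1$ for every sign pattern $\sigma$. This forces $z^r=\pm z^j$ for some $j$, which is impossible because the vectors are distinct and have first entry $1$.

For independent sign vectors, choose $r$ units on which they form an invertible matrix, and condition on the other units. The $r$ signed sums then have joint density at most $(2e^{\varepsilon m})^r$. There are polynomially many targets, so for fixed $r$,
$$
\mathbb E[\text{number of critical $r$-tuples}]\le m^{O(1)}\,2^{rm}e^{-\sqrt\varepsilon\,m/2}\,(C\eta^de^{\varepsilon m})^r\to0. \tag{5}
$$

**Generic tuples.** Consider any sequence of generic $r$-tuples for which each $v^j/\sqrt m$ converges, say to $u^j$. Put $D_j=m^{-1/2}\sum_i z_i^jH_i$, and let $T_j$ be the marks. By the Lindeberg central limit theorem, $S$ and the $r$ pairs $(D_j,T_j)$ are asymptotically independent and normal. The limit of $(D_j,T_j)$ is the law of $(U',T)$ given $U_0=u_0^j$.

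Fix $t,s_1,\dots,s_r$, and consider
$$
\Phi_m(\xi)=\mathbb E\exp\Bigl(\mathrm itS+\mathrm i\sum_j(\xi_j\cdot D_j+s_jT_j)\Bigr),\qquad\xi\in\mathbb R^{rd}.
$$
We claim that $\Phi_m$ converges in $L^1$ as well as pointwise. For each $\xi$, some pattern $\sigma$ has $|\sum_j\sigma_j\xi_j|\ge|\xi|$. Applying (4) to the units with that pattern gives $|\Phi_m(\xi)|\le Ce^{-c|\xi|^2}$ when $|\xi|\le\sqrt m$.

For $|\xi|>\sqrt m$, set aside two units from each of $r$ linearly independent patterns. By (4), the product of their factors has absolute integral at most $Cm^{rd/2}e^{r\varepsilon m}$. The product of the remaining factors is at most $Ce^{-cm}$ in modulus. This proves the claim.

By Fourier inversion, the complex measure
$$
\mathbb E\bigl[e^{\mathrm itS+\mathrm i\sum_j s_jT_j};\ (D_1,\dots,D_r)\in dy\bigr]
$$
has a density that converges uniformly to its normal counterpart. By compactness, the approximation is uniform over generic tuples and their targets.

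A candidate at position $x\in B$ has $D_j=(v'+\eta x)/\sqrt m$. The number of candidates with target $v$ is $(1+o(1))\,2^mm^{-1/2}\gamma_0(v_0/\sqrt m)$, where $\gamma_0$ is the standard normal density. For any $r$ targets, a fraction $1-o(1)$ of the corresponding tuples are generic. Write $x_j$ for the positions. Summing over targets and using (3), we obtain, for all $\theta_j\in\mathbb R^d$,
$$
\mathbb E\sum_{\text{generic low $r$-tuples}}e^{\mathrm itS+\mathrm i\sum_j(\theta_j\cdot x_j+s_jT_j)}
\to e^{-t^2\operatorname{Var}(\Delta_1)/2}\prod_{j=1}^r\int_Be^{\mathrm i\theta_j\cdot x}dx\int e^{\mathrm is_jy}Q(dy). \tag{6}
$$

**Conclusion.** Let $\mathcal G_k$ be the event that every tuple of at most $k$ distinct low candidates is generic. By (5), $\mathbb P(\mathcal G_k)\to1$.

Off $\mathcal G_k$, every generic low $r$-tuple is the initial segment of a critical tuple of length at most $r+k$. To see this, append the missing members of a nongeneric tuple one at a time. So by (5), the contribution of $\mathcal G_k^c$ to (6) vanishes. Both facts remain true, for every fixed $r$, if $k=k_m\to\infty$ slowly enough.

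Discard all points when $\mathcal G_{k_m}$ fails. By (6) and Lévy's continuity theorem, the factorial moment measures of the resulting process, taken jointly with $S$, converge weakly to $N(0,\operatorname{Var}(\Delta_1))\otimes(dx\otimes Q)^{\otimes r}$. Apply the method of moments to the counts in finitely many disjoint continuity sets, on an event $\{S\le s\}$. This gives the stated joint limit. $\square$

For the second lemma, suppose that Assumption 1 holds with $\mathcal A\ne\emptyset$, and put $R_i=W_i-\ell(H_i)$. The normal equations for Definition 2 are
$$
\mathbb E[R\tilde H;\,H\in\mathcal A]=0,\qquad\mathbb E[R\,(b\cdot\tilde H);\,H\notin\mathcal A]=0\quad\text{for }b\perp V, \tag{7}
$$
where $V$ is the linear span of $\Lambda$. These equations also hold without atoms, with $V=\{0\}$.

Let $A=\{i\le n:H_i\in\mathcal A\}$. Every signed sum $\sum_{i\in A}z_i\tilde H_i$ lies in the symmetric set $\mathcal L=\sum_{i\in A}\tilde H_i+2\Lambda$.

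**Lemma 2.** *For almost every data sequence and every fixed $M$, the following hold uniformly over $v\in\mathcal L$ with $|v|\le M\sqrt n$. For large $n$, there are signs with $\sum_{i\in A}z_i\tilde H_i=v$. If such signs are drawn uniformly, then $n^{-1/2}\sum_{i\in A}z_iR_i$ converges in distribution to $N(0,\mathbb E[R^2;H\in\mathcal A])$.*

*Proof.* Identify $\Lambda$ with $\mathbb Z^q$. For independent fair signs and $v\in\mathcal L$, Fourier inversion gives
$$
\mathbb E_z\Bigl[e^{\mathrm is\sum_Az_iR_i/\sqrt n};\ \sum_Az_i\tilde H_i=v\Bigr]
=\pi^{-q}\int_{[-\pi/2,\pi/2]^q}e^{-\mathrm i\xi\cdot v}\prod_{i\in A}\cos\Bigl(\xi\cdot\tilde H_i+\frac{sR_i}{\sqrt n}\Bigr)d\xi.
$$
Finitely many atoms generate $\Lambda$, and each has positive limiting frequency. Hence $\sum_A\sin^2(\xi\cdot\tilde H_i)\ge cn|\xi|^2$ on the cube. Since $|\cos x|\le e^{-\sin^2(x)/2}$ and $\sin^2(a+b)\ge\frac12\sin^2a-b^2$, the product is at most $Ce^{-cn|\xi|^2}$ in absolute value.

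Substitute $\xi/\sqrt n$ for $\xi$. Almost surely, the empirical second moments converge and $\max_i(|\tilde H_i|+|R_i|)=o(\sqrt n)$. The product therefore converges to a normal characteristic function, which has no cross term by (7). By dominated convergence, the displayed quantity equals
$$
2^qn^{-q/2}\Bigl(\gamma_A(v/\sqrt n)\,e^{-s^2\mathbb E[R^2;H\in\mathcal A]/2}+o(1)\Bigr)
$$
uniformly in $v$, where $\gamma_A$ is a nondegenerate normal density. The case $s=0$ gives existence. Dividing by that case gives the limit. $\square$

**Proof of Theorem 1.** Condition on the set $A$ and on the data of its units. The other $m$ units are IID from the law given $H\notin\mathcal A$, and $m/n\to\mathbb P(H\notin\mathcal A)>0$. We apply Lemma 1 to them, with $R=W-\ell(H)$ and targets in $\mathcal L$. Without atoms, $\mathcal L=\{0\}$. The parity condition holds because $n$ is even.

Up to a global sign, a balanced assignment determines a candidate $(z,v)$, where $-v$ is the signed sum of $\tilde H_i$ over $A$. The assignment's value of $D$ is $\eta$ times the position of the candidate.

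First keep only the targets with $|v|\le M\sqrt m$. By convergence of Riemann sums, Lemma 1 applies with $\pi$ proportional to $\gamma$ on $V\cap\{|u|\le M\}$. As $M\to\infty$, the mark distribution tends to the law of $T$ given that the projection of $U$ on $V^\perp$ is zero. By (7), $T$ is independent of that projection. The limiting mark distribution is therefore
$$
Q=N\bigl(0,\mathbb E[R^2\mid H\notin\mathcal A]\bigr).
$$

We next show that larger targets can be ignored. This is needed only when there are atoms. Work under the truncated law from Lemma 1, and define $\eta$ by (3) with the sum over all of $\mathcal L$. The lattice $\Lambda'=\{w:(0,w)\in2\Lambda\}$ has rank $\rho=\dim V-1$, and $\eta^{-d}\asymp2^mm^{(\rho-d)/2}$.

Modulo $\Lambda'$, the density of $H$ is at most $m^{O(1)}e^{\varepsilon m}$. The dual of $\mathbb R^d/\Lambda'$ is a discrete union of parallel affine spaces of dimension $d-\rho$. Use (4) near the origin of this dual, and (4) with Plancherel's theorem elsewhere. It follows that any signed sum of at least $m/3$ proxies has density at most $Cm^{(\rho-d)/2}$ modulo $\Lambda'$. Such a sum lies in any given translate of $\Lambda'+\eta B$ with probability at most $C2^{-m}$.

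Fix $z$, put $v_0=\sum_i z_i$, and split the $m$ units into two halves that share the plus signs and the minus signs as evenly as possible. If $z$ belongs to a low candidate with $|v|>M\sqrt m$, then $|\sum z_i\tilde H_i|>M\sqrt m/3$ on one of the halves. Apply Markov's inequality to the square of that sum, and the preceding bound to the other half. The probability of this event is at most
$$
CM^{-2}(1+v_0^2/m)\,2^{-m}.
$$
Summing over $z$ gives $C/M^2$. Letting $M\to\infty$, we conclude that the conclusion of Lemma 1 holds with all targets in $\mathcal L$ and with the mark distribution $Q$ above.

The limiting Poisson process almost surely has a unique position that minimizes the limiting quadratic form, and the mark of that point has law $Q$. So with probability tending to one there is a unique best candidate. Its position is $O_p(1)$, its target is $O_p(\sqrt n)$, and its mark converges to $Q$ independently of $S$.

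By Lemma 2, with probability tending to one this candidate can be completed by signs on $A$. The optimal design then draws those signs uniformly and applies a global fair sign. Applying Lemma 2 again,
$$
\frac1{\sqrt n}\sum_{i=1}^nz_iR_i\overset d\to N(0,\mathbb E[R^2]),
$$
independently of $S$, for almost every realization of the conditioning data.

The sum $n^{-1/2}\sum_i(\Delta_i-\tau)$ equals $\sqrt{m/n}\,S$ plus a function of the conditioning data. Its $N(0,\operatorname{Var}(\Delta))$ limit is thus independent of the limit just found. Also $\sum_i z_i\ell(H_i)=O_p(\eta)$, because $z$ is balanced. The theorem now follows from (1) and the identity $\mathbb E[R^2]=\mathbb E[\operatorname{Var}(W\mid X)]+\omega^2$. $\square$

**Proof of Proposition 1.** Let $\psi_i$ be a fixed integrable function of the data of unit $i$. Then $n^{-1}\sum_i z_i\psi_i\overset p\to0$. For bounded $\psi_i$ this follows from Theorem 1 with both outcomes equal to $\psi_i/2$, and the general case follows by truncation. Sample averages of integrable functions of $(H_i,Y_i)$ therefore converge to the mean of their expectations under treatment and control.

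Almost surely, only atoms are repeated, and every finite set of atoms is eventually repeated. Hence sums over units with repeated values, divided by $n$, have the same limits as sums over $A$, and the vectors $\tilde H_i$ of those units eventually span $V$. The first least squares stage determines the component of the coefficient vector in $V$, and the second determines the component in $V^\perp$. Both stages have nonsingular limiting normal equations, namely (7). So $\hat\ell\overset p\to\ell$, and
$$
\frac1n\sum_i(2Y_i-\hat\ell(H_i))^2\overset p\to\tfrac12\mathbb E(R+\Delta)^2+\tfrac12\mathbb E(R-\Delta)^2=\mathbb E[R^2]+\mathbb E[\Delta^2].
$$
Subtracting $\hat\tau_n^2\overset p\to\tau^2$ gives the result. $\square$

**Proof of Theorem 2.** Apply Theorem 1 with both outcomes equal to $g(X)/2$. The left side of (2) converges to $N(0,\omega^2)$, and $\omega^2=0$ exactly when $g(X)$ is affine in $H$. This proves (a).

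For (b), apply Lemma 1 with $m=n$, the single target $0$, and $R=g(X)-\ell(H)$. Then $Q=N(0,\omega^2)$ is nondegenerate and $D(z')=O_p(\eta)$. With probability as close to one as we wish, one of $\pm z'$ has its position in a fixed large ball $B$. Up to sign, its mark is $n^{-1/2}\sum_i z_i'g(X_i)+o_p(1)$. The limiting probability that any point in $B$ has a mark in $[-2\epsilon,2\epsilon]$ is at most $\operatorname{vol}(B)\,Q([-2\epsilon,2\epsilon])$, which tends to zero with $\epsilon$. $\square$

**Proof of Proposition 2.** Here $\nu^2=4$. The line through the two atoms is $\ell(x)=x+\epsilon x/\delta$, so
$$
\omega^2=\frac12\int_\delta^1\epsilon^2(x/\delta-1)^2dx=\frac{\epsilon^2(1-\delta)^3}{6\delta^2}.
$$
Since $g$ is increasing with values in $[0,2]$, matched pairs give $|\sum_i z_ig(X_i)|\le2$. Complete randomization adds $\operatorname{Var}(g(X))\le1$ to $\nu^2$.

To define the estimator of Morrison and Owen, relabel the units so that one cluster comes first and each cluster is sorted by $H$. Their estimator is $2\hat a_n^2-\hat b_n^2-\hat\tau_n^2$, where
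$$
\hat a_n^2=\frac2n\sum_{i\le n/2}(Y_i-Y_{i+n/2})^2,\qquad\hat b_n^2=\frac4n\sum_{i\le n/2}\bigl(Y_{2i}Y_{2i-1}-Y_iY_{i+n/2}\bigr).
$$
By the proof of Proposition 1, the empirical distribution of $H$ in each cluster converges to the population distribution. The average squared difference of the continuous function $g$ therefore vanishes along both pairings. The noise is independent of the labeling, so $\hat a_n^2\overset p\to2$ and $\hat b_n^2\overset p\to0$. Since $\hat\tau_n\overset p\to0$, the estimator converges to $4$. $\square$

**Proof of Theorem 3.** We first study one spike. Fix a law $F_*$ with a bounded density on $[0,1]$ and an integer $s$. Draw $n$ units from
$$
(1-s/n)F_*+(s/n)\operatorname{Unif}[0,4^{-n}]. \tag{8}
$$
The number $N$ of units from the second component converges to a Poisson variable with mean $s$. With probability tending to one, no other unit falls in $[0,4^{-n}]$. Let $J$ be the sum of the optimal signs of these $N$ units.

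Condition on $N$, and let $\mathcal J$ be a nonempty symmetric subset of $\{-N,-N+2,\dots,N\}$. Let $D_{\mathcal J}$ be the least value of $|D(z)|$ over balanced assignments whose sum of signs on the spike lies in $\mathcal J$. Moving the spike units to zero changes this by at most $N4^{-n}$. Lemma 1, with targets $(j,0)$ for $j\in\mathcal J$, shows that
$$
|\mathcal J|\,\gamma(0)\,2^{n-N}(n-N)^{-1}D_{\mathcal J}
$$
converges to an exponential variable with rate $2$.

Compare the full set with its subset $\mathcal J_0$ of elements satisfying $|j|\le s^{3/4}$. If $J\in\mathcal J_0$, the two minima coincide. For every $t>0$, it follows that
$$
\limsup_n\mathbb P(|J|\le s^{3/4}\mid N)\le e^{-2t}+\frac{2t|\mathcal J_0|}{N+1}.
$$
Hence there is an absolute constant $s_0$ such that, for each $s\ge s_0$ and all sufficiently large $n$, we have $\mathbb P(|J|>s^{3/4})\ge3/4$.

Now let $F_0$ be uniform on $[0,1]$. Obtain $F_j$ from $F_{j-1}$ by (8), with $s=s_j=s_0+j$ and $n=n_j$. Write $I_j=[0,4^{-n_j}]$. Choose the even integers $n_j$ to grow so quickly that the preceding bound holds at each stage and
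$$
n_j\sum_{i>j}\frac{s_i}{n_i}\le\frac14,\qquad F_{j-1}(I_j)\le\frac1{2n_j},\qquad\frac{s_j\Psi(2n_j)}{n_j}\le2^{-j}.
$$
The laws $F_j$ converge in total variation to a law $F$ with a density $f$. We have $F(I_j)\le2s_j/n_j$. Also $f\le4^{n_j}$ outside $I_{j+1}$, and $f\le1$ outside $I_1$. Thus $\int f\,\Psi(\log^+f)<\infty$.

Samples of size $n_j$ from $F$ and $F_j$ differ by at most $1/4$ in total variation. Take $H=X\sim F$, and define the linear maps $L_ng=n^{-1/2}\sum_i z_ig(H_i)$. The function $g_j=(n_j/(2s_j))^{1/2}\mathbf 1_{I_j}$ has norm at most one in $L^2(F)$, while
$$
\mathbb P\bigl(|L_{n_j}g_j|>s_j^{1/4}/\sqrt2\bigr)\ge1/2.
$$
Each $L_n$ is continuous from $L^2(F)$ to the space of random variables with convergence in probability, but the display shows that the family is not equicontinuous.

The Banach–Steinhaus theorem states that a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous (Rudin, 1991, Theorem 2.6). So for some $g\in L^2(F)$, the sequence $L_ng$ is not bounded in probability. Take $Y(1)=Y(0)=g(X)/2$. $\square$

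**Proof of Proposition 3.** Part (a) is immediate for bounded $k$, so assume that $k=2j$ is large.

We use a standard bound. If a density is at most a fixed constant and is supported in a fixed ball, its characteristic function satisfies
$$
|\varphi(\xi)|^2\le e^{-c\min(|\xi|^2,1)},\qquad\int|\varphi|^2\le C. \tag{9}
$$
The first inequality holds because, within a fixed ball, the set where $1-\cos(\xi\cdot x)\le\epsilon\min(|\xi|^2,1)$ has volume $O(\sqrt\epsilon)$. The second is Plancherel's theorem.

Let $p_i$ be the density of a sum of $i$ independent copies of $u_1-u_2$, and let $\sigma^2=\operatorname{Var}(u_1)$. The characteristic function of $p_i$ is $|\varphi|^{2i}\ge0$, and $|\varphi(\xi)|^2=\exp(-\sigma^2\xi^2+O(\xi^4))$ near zero. Inversion and (9) give
$$
p_i(x)\le p_i(0)\ \text{ for all }x,\qquad p_i(x)=\frac{1+O(1/i)}{\sqrt{4\pi\sigma^2i}}\ \text{ for }|x|\le1.
$$

For $0<x\le1$, let $N_x$ count the balanced vectors, up to sign, with $|D(z)|\le x$. Put $\mu=x\binom kjp_j(0)$, so that $\mathbb EN_x=\mu(1+O(1/k))$.

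Suppose that balanced vectors $z$ and $z'$ differ at $2i$ units, where $0<i<j$. Then $(D(z)\pm D(z'))/2$ are independent, with densities $p_{j-i}$ and $p_i$. The joint density of $(D(z),D(z'))$ is therefore at most $p_i(0)p_{j-i}(0)/2$.

Write $\varrho=z\cdot z'/k$. The ratio of this bound to $p_j(0)^2$ is $1+O(\varrho^2+1/k)$ when $|\varrho|\le1/2$, and it is always $O(\sqrt k)$. For independent uniform balanced vectors, $\mathbb E\varrho^2=1/(k-1)$ and $\mathbb P(|\varrho|>1/2)\le2e^{-ck}$. Thus $\operatorname{Var}(N_x)\le\mu+C\mu^2/k$, and
$$
\mathbb P(N_x=0)\le C/\mu+C/k. \tag{10}
$$

(a) Since $z$ is balanced, we may assume that $\psi(u_1)$ has mean zero and variance one. Write $\psi=\psi_1+\psi_2$, where $\psi_1=\psi\mathbf 1\{|\psi|\le\sqrt k\}$. We have $\mathbb E|\psi_2(u_1)|\le k^{-1/2}$, so $\mathbb E(\sum_i|\psi_2(u_i)|)^2\le2k$. It remains to bound $T(z)=\sum_i z_i\psi_1(u_i)$.

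For a fixed balanced $z$, split the units into two balanced parts of nearly equal size. By Bernstein's inequality, the contribution of either part to $T(z)$ exceeds $\lambda\sqrt k/2$ in absolute value with probability at most $Ce^{-c\lambda}$. The contribution of the other part to $D(z)$ has density at most $Cp_j(0)$. So the expected number of balanced vectors with $|D(z)|\le x$ and $|T(z)|>\lambda\sqrt k$ is at most $C\mu e^{-c\lambda}$.

For $0\le\lambda\le2\sqrt k$, we can choose $x\le1$ with $\mu=e^{c\lambda/2}$. By (10), the optimal vector satisfies
$$
\mathbb P(|T|>\lambda\sqrt k)\le Ce^{-c\lambda/2}+C/k.
$$
Integrating gives $\mathbb E\min(T^2,4k^2)\le Ck$. Finally, $|T|\le\sum_i|\psi_1(u_i)|$, and this sum has mean and variance at most $k$. Hence $\mathbb E(|T|-2k)_+^2\le k$, which completes the proof of (a).

(b) The density of $(u_1-u_2,u_1^2-u_2^2)$ at $(a,b)$ is at most $K^2/(2|a|)$, and it is supported on $|b|\le2|a|\le2$. Its $L^{3/2}$ norm is therefore bounded. By Young's inequality, a sum of three independent copies has a bounded density. Applying (9) to that sum shows that $(D(z),\sum_i z_iu_i^2)$ has density at most $C/k$ for each fixed balanced $z$.

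The expected number of balanced vectors with $|D(z)|\le x$ and $|\sum_i z_iu_i^2|\le\epsilon\sqrt k$ is thus at most $C\mu\epsilon$. Take $\mu$ to be a large constant, so that $x=O(k2^{-k})$, and then take $\epsilon$ small. Together with (10), this proves (b). $\square$

**Proof of Theorem 4.** Consider one group, of size $k\asymp n^{1-\alpha}$. Condition on the two order statistics adjacent to it, using an endpoint of the support where necessary. The values in the group are then distributed as an IID sample from the density restricted to an interval $[a,a+w]$. After rescaling to $[0,1]$, that density is bounded above and away from zero by fixed constants. Rescaling does not change the optimal balanced partition, so Proposition 3 applies.

The probability content of the interval has a beta distribution with mean of order $k/n$. Hence $\mathbb Ew^r=O((k/n)^r)$ for fixed $r$, and $w\asymp k/n$ with probability tending to one. The groups use independent fair coins, so their signed sums are uncorrelated.

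(a) Summing Proposition 3(a) over the groups gives
$$
\mathbb E\Bigl(\sum_i z_i\psi(H_i)\Bigr)^2\le Cn\,\mathbb E[\psi(H)^2]
$$
for every square integrable $\psi$. For Lipschitz $\psi$ it gives the better bound $O(n(k/n)^2)=o(n)$. Lipschitz functions are dense, so the left side is $o(n)$ for every square integrable $\psi$. By truncation, $n^{-1}\sum_i z_i\psi(H_i)\overset p\to0$ for every integrable $\psi$.

Apply the $o(n)$ bound to $\psi(H)=\mathbb E[W\mid H]$. By (1), $\sqrt n(\hat\tau_n-\tau)$ equals
$$
\frac1{\sqrt n}\sum_i\bigl(\mathbb E[\Delta_i\mid H_i]-\tau\bigr)+\frac1{\sqrt n}\sum_i\Bigl(\Delta_i-\mathbb E[\Delta_i\mid H_i]+z_i\bigl(W_i-\mathbb E[W_i\mid H_i]\bigr)\Bigr)+o_p(1).
$$
Given the proxies and the assignment, the terms of the second sum are independent and centered. Their average variance converges in probability to $\mathbb E[\operatorname{Var}(\Delta\mid H)+\operatorname{Var}(W\mid H)]$, because $n^{-1}\sum_i z_i\operatorname{Cov}(\Delta_i,W_i\mid H_i)\overset p\to0$. They are dominated by IID square integrable variables, so the conditional Lindeberg condition holds in probability.

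The first sum depends only on the proxies and obeys the ordinary central limit theorem. The total is therefore asymptotically normal with variance
$$
\operatorname{Var}(\Delta)+\mathbb E[\operatorname{Var}(W\mid H)]=\nu^2+\mathbb E[\operatorname{Var}(g(X)\mid H)].
$$

(b) Within a group, write $H_i=a+wu_i$. Since the signs are balanced, Taylor's theorem gives
$$
\sum_i z_i\phi(H_i)=w\phi'(a)\sum_i z_iu_i+\frac{w^2\phi''(a)}2\sum_i z_iu_i^2+w^2\sum_i z_i\,r(u_i), \tag{11}
$$
where $\sup|r|$ is bounded and tends to zero with $w$, uniformly in $a$.

For the upper bound, pair consecutive values and sign the pair differences greedily, as in the proof of Theorem 2 of Morrison and Owen. This shows that the optimal $|\sum_i z_iu_i|$ is at most the largest spacing, whose second moment is $O(\log^2k/k^2)$. Proposition 3(a) handles the other two terms of (11). Summing over the $O(n/k)$ groups gives
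$$
n^2\mathcal E_{\rm hybrid}\le\frac{Cn}k\Bigl(\frac{\log^2k}{n^2}+\frac{k^5}{n^4}\Bigr)\le o(n^{-1})+Cn^{1-4\alpha}.
$$

For the lower bound, $|\phi''|$ is bounded away from zero on some subinterval. For a positive fraction of the groups, $[a,a+w]$ lies in that subinterval and $w\asymp k/n$, with probability tending to one. For such a group, Proposition 3(b) shows that with probability at least $1/2$ the middle term of (11) is at least $cw^2\sqrt k$ in absolute value and the first term is $o(w^2)$. The last term is $o_p(w^2\sqrt k)$ by Proposition 3(a). Hence $n^2\mathcal E_{\rm hybrid}\ge cn^{1-4\alpha}$.

Finally, for matched pairs,
$$
n^2\mathcal E_{\rm pairs}=\sum_{i\le n/2}\mathbb E\bigl(\phi(H_{(2i)})-\phi(H_{(2i-1)})\bigr)^2\asymp n^{-1}.
$$
This holds because the spacings are comparable to uniform spacings, $\phi'$ is bounded, and $|\phi'|$ is bounded away from zero on some subinterval. Dividing gives (b). $\square$
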